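\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\QQ}{\mathfrak{Q}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Beyond the Critical Mismatch Ratio: A Two-Term Stability Threshold for Quantized Sampled-Data Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a switched linear plant whose controller reads the mode and a quantized state only at sampling times. On every interval of length $T$, the modes of the plant and the controller may disagree for a total time $b+LT$. Known mismatch-time criteria bound the ratio $L$ by a number that does not depend on the burst $b$. We prove that the largest tolerable ratio is $L_*+\theta_*/b+o(1/b)$ as $b\to\infty$, and we give a formula for $\theta_*$. When $\theta_*>0$, this establishes stability at ratios that no burst-independent criterion can reach. We also identify the smallest closed set that attracts the sampled states. The results assume invertible sampled closed-loop matrices and a nondegeneracy condition. They concern the worst case over a sector class of memoryless quantizers. For quantizers with bounded error, the threshold is exact for each single quantizer. A law of the same form relates the average dwell time to the chatter bound.
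\end{abstract}

\section{Introduction}
The subject of this paper is a switched linear plant controlled through a sampler, a memoryless quantizer, and a zero-order hold. The controller learns the mode once per sampling period, so a switch between two samples leaves a wrong gain in the loop for a while. Suppose that this mismatch lasts at most $b+LT$ in total on every interval of length $T$. We call $L$ the \emph{ratio} and $b$ the \emph{burst}, and we ask:
\emph{How large can the ratio be for a given burst? Which set does the state then approach?}

Wakaiki and Yamamoto \cite{WY14} proved ultimate boundedness under the condition
\begin{equation}\label{eq:WY}
L<\frac{C_P}{C_P+D_P}.
\end{equation}
Here $C_P$ is the decay rate of a common quadratic Lyapunov function when the modes agree, and $D_P$ is its growth rate when they do not. The journal version \cite[Theorem 3.8]{WY16} has the same condition, and \cite{Yan} extends the method to delays. As in \cite{Zhai}, one rate is weighed against another, so the burst enters the ultimate bound but not \eqref{eq:WY}. The schemes in \cite{Liberzon,BJ} use dynamic quantizers and thus a different controller structure.

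Exact results are available for related problems without quantization. Feng \cite{Feng} related the growth rates of irreducible matrix products to a Legendre transform by joining long products with short connecting words. Della Rossa and Tanwani \cite{DRT} characterized, by multiple norms, the estimates that charge a fixed price per switch. They also showed by an example that stability under an average dwell time \cite{HM} can depend on the chatter bound. Charging a price per unit of mismatch in the same spirit leads to a critical ratio $L_*$, the best bound on $L$ that is valid for all bursts. We do not regard this first-order idea as new. It does not say what happens at or above $L_*$ when the burst is finite.

We answer this question for large $b$. For a sector class of quantizers, under an invertibility and a nondegeneracy assumption, the supremum of the tolerable ratios is
\[
L(b)=L_*+\frac{\theta_*}{b}+o\Big(\frac1b\Big)\qquad(b\to\infty),
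\]
where $0\le\theta_*<\infty$. To our knowledge the second term has not been determined before, either for mismatch time or for average dwell time. No quadratic Lyapunov function is required, and a sampling interval may contain several switches. The coefficient $\theta_*$ is defined from limits of long normalized products. These limits refine Wirth's limit semigroup \cite{Wirth} by recording the rate at which mismatch is used. The cost of passing from one limit to another is analogous to a barrier in Aubry--Mather theory; see \cite{Morris} for Mather sets of matrix products.

Two difficulties arise. First, near $L_*$ stability is decided by bounded factors in products whose length is of order $b$, and exponential growth rates do not see such factors. We handle this by showing that a long product can be reproduced at every large time scale with an arbitrarily small error. Second, a memoryless quantizer cannot generate arbitrary error sequences, so the worst cases have to be realized by actual quantizers.

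Section 2 describes the closed loop. Section 3 constructs $L_*$ and $\theta_*$ and proves the main theorem. Section 4 treats average dwell time, Section 5 computes both constants in an example, and Section 6 lists open questions. The quantizers are constructed in the Appendix.

\medskip
\noindent{\bf Notation}\\
The sampling period is the unit of time, and $[t]$ is the integer part of $t$. For a general period $T_s$, replace $b$ by $b/T_s$. Norms are Euclidean unless stated otherwise, and $\sr(M)$ is the spectral radius of $M$. A \emph{word} $w=a_1\cdots a_k$ is a finite sequence of letters, $|w|=k$ is its length, and a \emph{factor} is a possibly empty block of consecutive letters. For matrices $M_a$ we write $M_w=M_{a_k}\cdots M_{a_1}$. The positive constants $C$ and $c$ may change from line to line, but never depend on $b$.

\section{Quantized Sampled-Data Systems with Mode Mismatch}
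\subsection{Switched systems}
The plant is
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\R^\nn .
\end{equation}
The signal $\sigma$ takes values in a finite set $\mathcal P$, is right-continuous, and has finitely many switches on bounded intervals. We fix $\nu\in\{1,2,\dots,\infty\}$ and allow at most $\nu$ switches in each interval $(k,k+1)$. The setting of \cite{WY14,WY16} is $\nu=1$.

\begin{definition}
The \emph{total mismatch time} $\mu(t,t_0)$ is the measure of $\{\tau\in[t_0,t):\sigma(\tau)\ne\sigma([\tau])\}$. We denote by $\Sigma(b,L)$ the set of signals such that
\[
\mu(t,t_0)\le b+L(t-t_0)\qquad(t\ge t_0\ge0).
\]
\end{definition}

\subsection{Quantized sampled-data system}
For given gains $K_p$, the input is
\begin{equation}\label{eq:input}
u(t)=K_{\sigma([t])}\,Q(x([t])).
\end{equation}
As in \cite{WY14}, a \emph{quantizer} $Q$ is constant on each cell of a partition of $\R^\nn$, every bounded set meets finitely many cells, and $Q=0$ on each cell whose closure contains the origin. Fix a nonempty bounded set $\mathcal G\subset\R^{\nn\times\nn}$ and $\Delta>0$. Following the sector-bound approach \cite{FuXie}, let $\QQ$ be the class of quantizers with
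\begin{equation}\label{eq:sector}
Q(x)\in\{Gx+d:\ G\in\mathcal G,\ \|d\|\le\Delta\}\qquad(x\in\R^\nn).
\end{equation}

A \emph{letter} is a pair $a=(\omega,G)$, where $\omega:[0,1)\to\mathcal P$ is an allowed switching pattern on one sampling interval and $G\in\mathcal G$. Let $\Phi_\omega$ be the transition matrix of $\dot x=A_\omega x$, and put
\[
H_a=\int_0^1\Phi_\omega(1,\tau)B_{\omega(\tau)}\,d\tau\;K_{\omega(0)},
\qquad M_a=\Phi_\omega(1,0)+H_aG .
\]
Both families are bounded. For $Q\in\QQ$, the samples $x_k=x(k)$ satisfy
\begin{equation}\label{eq:disc}
x_{k+1}=M_{a_k}x_k+H_{a_k}d_k,\qquad\|d_k\|\le\Delta,
\end{equation}
and between samples we have
\begin{equation}\label{eq:inter}
\|x(t)\|\le C(\|x_{[t]}\|+\Delta).
\end{equation}

Let $m(a)\in[0,1]$ be the mismatch time of the pattern of $a$, and let $m(w)$ be its sum over a word $w$. We call $w$ \emph{$(b,L)$-admissible} if $m(f)\le b+L|f|$ for every factor $f$. Signals in $\Sigma(b,L)$ generate admissible words. Conversely, every infinite sequence of letters defines a signal, since switches at sampling times are allowed. If $0<L\le1$ and all its factors are $(b-2,L)$-admissible, then this signal lies in $\Sigma(b,L)$, as one sees by enlarging $[t_0,t)$ to an interval with integer endpoints.

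\begin{assumption}\label{ass:inv}
Every $M_a$ is invertible.
\end{assumption}

\begin{remark}
{\bf (a)} In \cite{WY14} the inequality defining $\Sigma(b,L)$ is imposed when $t_0$ is an instant of mismatch. This is equivalent, because $t_0$ can be moved forward to the first such instant. The further hypothesis $\mu(t,0)\le Lt$ of \cite{WY14} will not be needed for stability.

\noindent{\bf (b)} Assumption \ref{ass:inv} holds if
$\sup_{p,q,G}\|B_qK_pG\|\int_0^1e^{\tau\max_p\|A_p\|}d\tau<1$, since then $\|\Phi_\omega(1,0)^{-1}H_aG\|<1$. This is the fast-sampling condition $\eta<1$ of \cite{WY14}, written for the set $\mathcal G$.

\noindent{\bf (c)} Quantizers with bounded error, such as uniform ones, correspond to $\mathcal G=\{I\}$. The logarithmic quantizer in the example of \cite{WY14} is covered by the diagonal matrices with entries in $[11/12,11/10]$ and $\Delta=0.08\sqrt2$.
\end{remark}

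\section{Stabilization beyond the Critical Ratio}
\subsection{The critical ratio}\label{sec:crit}
Choose a basis in which all $M_a$ are block triangular and each family of diagonal blocks $\{M_a^{(i)}\}$ is irreducible, that is, has no nontrivial common invariant subspace. For $\lambda\ge0$ define
\[
\rho_i(\lambda)=\lim_{k\to\infty}\frac1k\log\sup_{|w|=k}e^{-\lambda m(w)}\|M^{(i)}_w\|.
\]
This is the logarithm of a joint spectral radius. For any operator norm, the limit equals the infimum over $k$. The function $\rho_i$ is convex, nonincreasing, and $1$-Lipschitz. It is bounded below, because a letter without mismatch has an invertible matrix. Set
\[
L_i=\sup_{\lambda>0}\frac{-\rho_i(\lambda)}{\lambda},\qquad L_*=\min_iL_i,
\]
and call block $i$ \emph{critical} if $L_i=L_*$.

\begin{assumption}\label{ass:nondeg}
We have $0<L_*<\infty$, and $\rho_i(0)\ne0$ for every critical block.
\end{assumption}

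The inequality $L_*>0$ holds as soon as the matrices without mismatch are uniform contractions in a common norm, since $M_a$ differs from such a matrix by $O(m(a))$. If $L_*=\infty$, then all $\rho_i(0)$ are negative and no restriction on the mismatch is needed. The last condition excludes a critical block whose joint spectral radius is exactly one.

We need two standard properties of an irreducible block. The first is the existence of an extremal norm \cite{Barabanov,Jungers}. The second is the connecting-word argument used in \cite{Feng}.

\begin{lemma}\label{lem:std}
Fix a block and omit its index.

\noindent{\bf (a)} For each $\lambda\ge0$ there is an operator norm in which $\|M_a\|\le e^{\lambda m(a)+\rho(\lambda)}$ for all $a$.

\noindent{\bf (b)} There are a finite set $\mathcal C$ of words and $c>0$ such that, for all $X,Y$ in the unital algebra $\mathfrak A$ generated by the $M_a$,
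\[
\max_{g\in\mathcal C}\|XM_gY\|\ge c\|X\|\|Y\|,\qquad\max_{g\in\mathcal C}\sr(M_gX)\ge c\|X\|.
\]
\end{lemma}
\begin{proof}
A bounded irreducible set of matrices has an operator norm in which no member exceeds the joint spectral radius \cite[Chapter 2]{Jungers}. Applied to $\{e^{-\lambda m(a)}M_a\}$, this gives (a).

For (b), choose $\mathcal C$ so that its products span $\mathfrak A$. If $Y\ne0$, then $\mathfrak A$ applied to the range of $Y$ spans the whole space, so $X\mathfrak AY=0$ forces $X=0$. Next, $\mathfrak A$ is simple by Wedderburn's theorem. The set of $X\in\mathfrak A$ with $\tr(ZX)=0$ for all $Z\in\mathfrak A$ is an ideal not containing $I$, and hence is zero. Both inequalities follow from compactness of the unit sphere of $\mathfrak A$, since $|\tr|$ is at most the dimension times $\sr$.
\end{proof}

\subsection{Phases of a critical block}\label{sec:phase}
In this subsection and the next, we fix a critical block and omit its index. Since $L_*<\infty$, Assumption \ref{ass:nondeg} gives $\rho(0)>0$. The convex function $h(\lambda)=\rho(\lambda)+\lambda L_*$ is nonnegative, and $\inf_{\lambda>0}h(\lambda)/\lambda=0$. This quotient tends to $\infty$ as $\lambda\to0$ and to $L_*$ as $\lambda\to\infty$. Hence the zero set of $h$ is a nonempty interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Moreover $L_*<1$, because $-\lambda_-L_*=\rho(\lambda_-)>-\lambda_-$.

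From now on $\lambda=\lambda_-$, and $\|\cdot\|$ is the corresponding norm of Lemma \ref{lem:std}(a). Define
\[
s(w)=m(w)-L_*|w|,\qquad X_w=e^{-\lambda s(w)}M_w,\qquad\delta(w)=-\log\|X_w\|.
\]
Then $|s(a)|\le1$, $\|X_w\|\le1$, and $\delta(ww')\ge\delta(w)+\delta(w')$. The closure $\mathcal S$ of $\{X_w\}$ is a compact semigroup. We write $S_j(w)$ for the value of $s$ on the first $j$ letters of $w$, and $\osc(w)=\max_jS_j(w)-\min_jS_j(w)$.

The first lemma changes the value of $s$ by a prescribed amount at a bounded cost $\delta$.

\begin{lemma}\label{lem:cross}
{\bf (a)} For every $z\ge0$ there is a word $w$ with $\delta(w)\le1$, $s(w)>z$, and $0\le S_j(w)\le z+1$ for all $j$.

\noindent{\bf (b)} If $\lambda_-=\lambda_+$, the same holds with $-s$ and $-S_j$ in place of $s$ and $S_j$.

\noindent{\bf (c)} If $\lambda_-<\lambda_+$, there are words of every length on which $\delta$ and $\osc$ are bounded by a common constant.
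\end{lemma}
\begin{proof}
(a) Take $0<\varepsilon<\lambda$ with $2\varepsilon(z+1)\le1$. Since $h(\lambda-\varepsilon)>0$, the quantity
\[
\log\|M_w\|-(\lambda-\varepsilon)s(w)=\varepsilon s(w)-\delta(w)
\]
is unbounded above. Thus some $w'$ has $s(w')>z$ and $\delta(w')\le\varepsilon s(w')$. Repeatedly remove from $w'$ the shortest prefix with $s>z$. This gives $N\ge1$ pieces with $z<s\le z+1$ and a remainder with $s\le z$. Hence $s(w')\le2N(z+1)$, and one piece has $\delta\le2\varepsilon(z+1)\le1$.

Let $w$ be a shortest factor of that piece with $s(w)>z$. Its proper factors have $s\le z$, so $S_j(w)\le z+1$. For $j\ge1$, the suffix after the $j$th letter is a proper factor, so $S_j(w)>0$.

(b) Use $h(\lambda+\varepsilon)>0$ and repeat the argument with $-s$.

(c) Let $\eta=(\lambda_+-\lambda_-)/2$. Lemma \ref{lem:std}(a) at $\lambda_-$ and $\lambda_+$ gives $e^{-\eta s(f)}\|X_f\|\le Ce^{-\eta|s(f)|}$ for all words $f$. Since $h(\lambda+\eta)=0$, there are words $w$ of every length with $e^{-\eta s(w)}\|X_w\|\ge1/2$. Splitting $w$ after $j$ letters yields $1/2\le C^2e^{-\eta|S_j(w)|}$. So $\osc(w)$ is bounded, and then so is $\delta(w)$.
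\end{proof}

We now single out the long products that use mismatch at a steady rate.

\begin{definition}
A pair $(X,v)$ is a \emph{phase} of \emph{speed} $v$ if there are words $w_n$ such that
\[
|w_n|\to\infty,\qquad X_{w_n}\to X,\qquad\max_j|S_j(w_n)-vj|=o(|w_n|).
\]
It is \emph{nonzero} if $X\ne0$.
\end{definition}

Clearly $|v|\le1$, and a diagonal argument shows that the set of phases is closed. Attaching fixed words to both ends of $w_n$ and passing to the limit, we obtain
\begin{equation}\label{eq:ideal}
(X,v)\text{ is a phase and }Y,Z\in\mathcal S\quad\Longrightarrow\quad(YXZ,v)\text{ is a phase}.
\end{equation}

The lengths $|w_n|$ in the definition may be very sparse. The next lemma, which is the key step, shows that a phase is available at all large lengths. Repeating a word would accumulate errors, so we shorten a much longer one.

\begin{lemma}\label{lem:compress}
For every phase $(X,v)$ there are words $w^\ell$, indexed by real $\ell>0$, such that as $\ell\to\infty$,
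\[
|w^\ell|=\ell+o(\ell),\qquad X_{w^\ell}\to X,\qquad\max_j|S_j(w^\ell)-vj|=o(\ell).
\]
\end{lemma}
\begin{proof}
Fix an integer $K\ge1$. By compactness of $\mathcal S$, there is $N$ such that every $X_g$ is within $K^{-2}$ of some $X_{g'}$ with $|g'|\le N$.

Given $\ell\ge K$, put $r=[\ell/K]$. Take a defining word $w_n$ with $n$ large, depending on $K$ and $\ell$, so that in particular $\|X_{w_n}-X\|\le1/K$. Cut $w_n$ into $K$ equal parts, each made of consecutive factors of length $r$, and a remainder of length less than $Kr$. In each part, the mean of $s$ over these factors tends to $vr$ as $n\to\infty$. We may therefore assume that it is within $1$ of $vr$. Sliding a window of length $r$ by one letter changes its value of $s$ by at most $2$. Hence the $i$th part has a factor $f_i$ with
\[
|f_i|=r,\qquad|s(f_i)-vr|\le2.
\]

Write $w_n=g_0f_1g_1\cdots f_Kg_K$. Replace each $g_i$ by a word $g_i'$ as above, and call the result $w$. Since all normalized products have norm at most one,
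\[
\|X_w-X\|\le(K+1)K^{-2}+K^{-1}\le3/K.
\]
Furthermore,
\[
\big||w|-\ell\big|\le K+(K+1)N,\qquad\max_j|S_j(w)-vj|\le2r+2K+2(K+1)N.
\]
Both right-hand sides are at most $3\ell/K$ for large $\ell$. Letting $K$ tend to infinity slowly with $\ell$ proves the lemma.
\end{proof}

Conversely, every limit of long products splits into phases.

\begin{lemma}\label{lem:extract}
Let $T>0$ and $|w_n|\to\infty$. Put $\ell_n=|w_n|/T$ and $\varphi_n(t)=S_{[t\ell_n]}(w_n)/\ell_n$ on $[0,T]$. Along a subsequence, $X_{w_n}$ converges to some $X$, and $\varphi_n$ converges uniformly to a $1$-Lipschitz function $\varphi$. If $\varphi$ is differentiable at $0<t_1<\dots<t_k<T$, then $X=X_k\cdots X_1$ for some phases $(X_j,\varphi'(t_j))$.
\end{lemma}
\begin{proof}
The subsequence exists by compactness of $\mathcal S$ and the Arzel\`a--Ascoli theorem, applied to the linear interpolations of $\varphi_n$. Choose $\varepsilon_n\to0$ so slowly that $\varepsilon_n\ell_n\to\infty$ and $\sup|\varphi_n-\varphi|=o(\varepsilon_n)$. Let $f_{n,j}$ be the factor of length $[\varepsilon_n\ell_n]$ that follows the first $[t_j\ell_n]$ letters. Uniformly in $i\le|f_{n,j}|$,
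\[
S_i(f_{n,j})=\ell_n\big(\varphi_n(t_j+i/\ell_n)-\varphi_n(t_j)\big)=\varphi'(t_j)\,i+o(\varepsilon_n\ell_n).
\]
These $k$ factors are disjoint for large $n$. Along a further subsequence, their normalized products converge to phases of speeds $\varphi'(t_j)$, and those of the $k+1$ gaps converge in $\mathcal S$. The gaps are absorbed by \eqref{eq:ideal}.
\end{proof}

A phase of speed $v$ fills or empties a mismatch budget $b$ in about $b/|v|$ steps. After that, a phase of the opposite sign has to take over. This motivates the following definition.

\begin{definition}\label{def:theta}
Phases $(X_1,v_1),\dots,(X_k,v_k)$ form an \emph{alternating sequence} if $v_jv_{j+1}<0$ for all $j<k$. Its \emph{duration} is $\sum_j1/|v_j|$, where $1/0=\infty$. Let $\Psi(T)$ be the supremum of $\|X_k\cdots X_1\|$ over the alternating sequences of duration at least $T$. The \emph{burst coefficient} of the block is
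\[
\vartheta=\liminf_{T\to\infty}\frac{-\log\Psi(T)}{\lambda T}.
\]
We denote by $\theta_*$ the smallest burst coefficient among the critical blocks.
\end{definition}

The coefficient does not depend on the choice of norm, and its definition does not involve $b$.

\begin{lemma}\label{lem:finite}
We have $0\le\vartheta<\infty$. Moreover, $\vartheta>0$ if and only if no nonzero phase has speed $0$ and the set
$\mathcal J=\{X'X:\ (X,v),(X',v')\text{ phases},\ v>0>v'\}$
has joint spectral radius less than one.
\end{lemma}
\begin{proof}
Since $\Psi\le1$, we have $\vartheta\ge0$. If $(X,0)$ is a nonzero phase, then $\Psi\ge\|X\|$ and $\vartheta=0$. Suppose that there is no such phase. Then $\lambda_-=\lambda_+$ by Lemma \ref{lem:cross}(c).

Apply Lemma \ref{lem:extract} with $T=1$ to the words of Lemma \ref{lem:cross}(a) as $z\to\infty$. The limit product is nonzero and $\varphi(1)\ge\varphi(0)$, so $\varphi'\ge0$ at some point. This gives a nonzero phase, whose speed must be positive. Lemma \ref{lem:cross}(b) likewise gives one of negative speed. Alternate these two phases, inserting connecting words by Lemma \ref{lem:std}(b) and \eqref{eq:ideal}. With $k$ phases, the duration is at least $k$ and the product has norm at least $c^k$. Hence $\vartheta<\infty$.

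The speeds of nonzero phases form a closed set. Indeed, cut the defining words of such a phase into a fixed large number of nearly equal parts. One part has $\delta\le1$, so the same speed is attained by a phase with $\|X\|\ge e^{-1}$, and these phases form a compact set. Thus all nonzero phases have $|v|\ge v_0$ for some $v_0>0$, and $k$ of them have duration between $k$ and $k/v_0$. Consequently $\Psi(T)$ decays exponentially if and only if the products of elements of $\mathcal J$ do.
\end{proof}

\subsection{Growth of admissible products}\label{sec:growth}
We first show that admissible products decay below the two-term threshold.

\begin{proposition}\label{prop:stable}
Let $\theta<\vartheta$. For all large $b$, every $(b,L_*+\theta/b)$-admissible word satisfies
\[
\|M_w\|\le C\exp(\lambda b-c|w|/b).
\]
\end{proposition}
\begin{proof}
Fix $T>0$ with
\begin{equation}\label{eq:T}
-\log\Psi(T)>\lambda\theta T+2,
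\end{equation}
and put $L=L_*+\theta/b$ and $N=\lceil Tb\rceil$. For an admissible word $w=a_1\cdots a_k$, define the backlog, as in the analysis of bursty traffic \cite{Cruz}, by
\[
y_0=0,\qquad y_j=\max\{0,\ y_{j-1}+m(a_j)-L\}.
\]
It equals the largest value of $m(f)-L|f|$ over the suffixes $f$ of $a_1\cdots a_j$, so $0\le y_j\le b$. For a factor $f=a_{i+1}\cdots a_j$, let
\[
W(f)=y_j-y_i-m(f)+L|f|.
\]
This is a sum of nonnegative terms, one for each position in $f$. We have
\begin{align}
s(f)&=y_j-y_i+\theta|f|/b-W(f),\label{eq:s}\\
\log\|M_f\|-\lambda(y_j-y_i)&=\lambda\theta|f|/b-\lambda W(f)-\delta(f).\label{eq:balance}
\end{align}

We claim that for large $b$ the right side of \eqref{eq:balance} is at most $-1$ whenever $|f|=N$. Otherwise there are $b_n\to\infty$ and such factors $f_n$ with
\[
\lambda W(f_n)+\delta(f_n)\le\lambda\theta T+1+o(1).
\]
In particular $W(f_n)$ is bounded. Applying \eqref{eq:s} to the factors of $f_n$ gives $\osc(f_n)\le b_n+O(1)$. Lemma \ref{lem:extract} then yields $X$ and $\varphi$ with
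\begin{equation}\label{eq:limit}
-\log\|X\|\le\lambda\theta T+1,\qquad\max\varphi-\min\varphi\le1.
\end{equation}

We choose points of differentiability $t_1<\dots<t_r$ at which $\varphi'$ alternates in sign and $\sum_j1/|\varphi'(t_j)|\ge T$. There are three cases.
\begin{itemize}
\item If $\varphi'$ vanishes somewhere, that point alone suffices.
\item If there are arbitrarily long sequences of points at which $\varphi'$ alternates in sign, take one with $r\ge T$ and use $|\varphi'|\le1$.
\item Otherwise $(0,T)$ splits into finitely many intervals on which $\varphi'$ has a constant sign, and the sign alternates from one to the next. On such an interval, of length $T_j$, \eqref{eq:limit} gives $\int|\varphi'|\le1$. So it contains a point $t_j$ with $1/|\varphi'(t_j)|\ge T_j$.
\end{itemize}
By Lemma \ref{lem:extract}, $X$ is the product of an alternating sequence of duration at least $T$. Hence $\|X\|\le\Psi(T)$, which contradicts \eqref{eq:T} and \eqref{eq:limit}. This proves the claim.

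Now cut $w$ into factors of length $N$ and one shorter factor. Summing \eqref{eq:balance} over them, we obtain
\[
\log\|M_w\|\le\lambda b-\big[|w|/N\big]+\lambda|\theta|N/b .
\]
Since $N\le(T+1)b$ for $b\ge1$, the proposition follows.
\end{proof}

Above the threshold, a periodic word is unstable.

\begin{proposition}\label{prop:unstable}
Let $\theta>\vartheta$. For all large $b$ there is a word $w$ with $\sr(M_w)>1$ all of whose powers are $(b-2,L_*+\theta/b)$-admissible.
\end{proposition}
\begin{proof}
Choose $\theta'$ and $\alpha\in(0,1)$ with $\vartheta<\theta'<\alpha\theta$. For arbitrarily large $T$ there is an alternating sequence of duration at least $T$ with $\|X_k\cdots X_1\|>e^{-\lambda\theta'T}$. We fix such a $T$ below, and then let $b\to\infty$.

Apply Lemma \ref{lem:compress} to the $j$th phase with $\ell=\alpha b/|v_j|$. If the sequence consists of one phase of speed $0$, take $\ell=\alpha Tb$. Let $f$ be the concatenation of the resulting words. Since the speeds alternate in sign, for large $b$ we have
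\begin{equation}\label{eq:f}
|f|\ge\alpha Tb-o(b),\qquad\osc(f)\le\alpha b+o(b),\qquad\delta(f)\le\lambda\theta'T.
\end{equation}
If $\lambda_-<\lambda_+$, we instead take $f$ of length $\lceil\alpha Tb\rceil$ from Lemma \ref{lem:cross}(c). For large $T$ it also satisfies \eqref{eq:f}, and $|s(f)|$ is bounded independently of $T$ and $b$.

Let $N$ be the largest length of a word in $\mathcal C$, and put $s_0=\alpha\theta T-2N-2$. Take $f'$ from Lemma \ref{lem:cross} with $z=|s_0-s(f)|$, using (a) if $s(f)\le s_0$ and (b) otherwise. For large $T$, the second case occurs only if $\lambda_-=\lambda_+$. Then $|s(f)+s(f')-s_0|\le1$ and $\delta(f')\le1$. Lemma \ref{lem:std}(b) provides $g,g'\in\mathcal C$ such that $w=fgf'g'$ satisfies $\sr(X_w)\ge c\|X_f\|\|X_{f'}\|$. Moreover,
\begin{equation}\label{eq:sw}
\alpha\theta T-4N-3\le s(w)\le\alpha\theta T-1.
\end{equation}
Therefore
\[
\log\sr(M_w)=\lambda s(w)+\log\sr(X_w)\ge\lambda(\alpha\theta-\theta')T-C,
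\]
with $C$ independent of $T$ and $b$. Fix $T$ so large that this is positive.

It remains to check admissibility for $L=L_*+\theta/b$. By \eqref{eq:f} and \eqref{eq:sw},
\[
m(w)-L|w|=s(w)-\theta|w|/b\le-1+o(1)<0.
\]
Deleting a full period from a factor of a power of $w$ thus increases $m(\cdot)-L|\cdot|$. So it suffices to consider the factors of $ww$. Along $gf'g'$, the partial sums of $w$ stay within a bounded distance of the segment between $s(f)$ and $0$. Since $s(w)$ is bounded as well, $\osc(ww)\le\alpha b+o(b)$. As $\theta>0$, every factor of $ww$ satisfies $m(\cdot)-L|\cdot|\le s(\cdot)\le b-2$ for large $b$.
\end{proof}

\subsection{Stability analysis with ratio and burst}
We return to the full matrices $M_a$ and the Euclidean norm. Let $\Omega(b,L)$ be the closure of the set of all states $x_k$ reached by \eqref{eq:disc} from $x_0=0$, with patterns taken from a signal in $\Sigma(b,L)$ and with arbitrary $G_k\in\mathcal G$ and $\|d_k\|\le\Delta$. Such reachable sets are the usual minimal sets for systems with free disturbances; see \cite{ASJ} for constrained switching. The next lemma shows that memoryless quantizers already produce the extreme behavior. Let $a^\circ$ be a fixed letter with a constant pattern.

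\begin{lemma}\label{lem:real}
Let Assumption \ref{ass:inv} hold.

\noindent{\bf (a)} Let $\sr(M_w)>1$ and $N\ge0$. For the signal defined by $(a^\circ)^Nwww\cdots$, there are $x(0)$ and $Q\in\QQ$ such that $\|x_k\|\to\infty$. If $\mathcal G=\{I\}$, then every $Q\in\QQ$ has this property.

\noindent{\bf (b)} Let $L>0$, and suppose that $\|M_w\|\to0$ uniformly over the $(b,L)$-admissible words as $|w|\to\infty$. Then each point of $\Omega(b,L)$ is a limit of sampled states of periodic trajectories of \eqref{eq:plant}, \eqref{eq:input}, with $Q\in\QQ$, $\sigma\in\Sigma(b,L)$, and $\mu(t,0)\le Lt$ for all $t$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:inv} and \ref{ass:nondeg} hold. Then $0\le\theta_*<\infty$. For every real $\theta\ne\theta_*$ there are $b_0,C,c>0$ such that the following holds for $b\ge b_0$ and
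\[
L=L_*+\frac{\theta}{b}.
\]
{\bf (a)} If $\theta<\theta_*$, then for all $Q\in\QQ$, $\sigma\in\Sigma(b,L)$, and $x(0)\in\R^\nn$,
\begin{equation}\label{eq:main}
\|x(t)\|\le e^{Cb}\big(e^{-ct/b}\|x(0)\|+\Delta\big)\qquad(t\ge0).
\end{equation}
The samples $x(k)$ approach the compact set $\Omega(b,L)$. Every closed set approached by all these sampled trajectories contains $\Omega(b,L)$.

\noindent{\bf (b)} If $\theta>\theta_*$, then $\|x(k)\|\to\infty$ for some $x(0)$, some $Q\in\QQ$, and some eventually periodic $\sigma\in\Sigma(b,L)$ with $\mu(t,0)\le Lt$ for all $t$. If $\mathcal G=\{I\}$, this holds for every $Q\in\QQ$.
\end{theorem}
\begin{proof}
The first assertion is Lemma \ref{lem:finite}. We take $b_0\ge2$ so large that $0<L<1$.

(a) For a noncritical block, choose $\lambda_i>0$ with $\rho_i(\lambda_i)+\lambda_iL_*<0$. For large $b$, Lemma \ref{lem:std}(a) gives $\|M_w^{(i)}\|\le Ce^{\lambda_ib-c|w|}$ on admissible words. Together with Proposition \ref{prop:stable}, this shows that every diagonal block is bounded by $e^{Cb-c|w|/b}$.

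Each block of $M_w$ is a sum of at most $C(1+|w|)^{\nn-1}$ terms. A term contains at most $\nn-1$ off-diagonal blocks of single letters, and diagonal products over at most $\nn$ factors that cover the remaining letters. These factors are admissible. Since $(1+k)^{\nn-1}e^{-ck/(2b)}\le Cb^{\nn-1}$, we obtain, with new constants,
\begin{equation}\label{eq:full}
\|M_w\|\le e^{Cb-c|w|/b}
\end{equation}
for all admissible words.

Variation of constants in \eqref{eq:disc} now gives \eqref{eq:main}, by \eqref{eq:inter} and $\sum_ke^{-ck/b}\le Cb$. It also shows that $\Omega(b,L)$ is bounded. The forced part of $x_k$ lies in $\Omega(b,L)$, and the free part tends to zero by \eqref{eq:full}. A closed set approached by a periodic sequence contains that sequence, so minimality follows from Lemma \ref{lem:real}(b).

(b) Apply Proposition \ref{prop:unstable} to a critical block with coefficient $\theta_*$. The full matrix $M_w$ also has spectral radius greater than one, and $www\cdots$ defines a signal in $\Sigma(b,L)$. Putting $N\ge b/L$ letters $a^\circ$ in front keeps the signal in $\Sigma(b,L)$ and ensures $\mu(t,0)\le Lt$. Lemma \ref{lem:real}(a) completes the proof.
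\end{proof}

The class $\Sigma(b,L)$ grows with both parameters. Hence we obtain:

\begin{corollary}\label{cor}
Let Assumptions \ref{ass:inv} and \ref{ass:nondeg} hold. Let $L(b)$ be the supremum of the ratios $L$ for which all trajectories with $Q\in\QQ$ and $\sigma\in\Sigma(b,L)$ are bounded. Then $L(b)\ge L_*$ for every $b\ge0$, and
\[
\lim_{b\to\infty}b\,\big(L(b)-L_*\big)=\theta_* .
\]
If $\mathcal G=\{I\}$, the same is true when $\QQ$ is replaced by any one of its members.
\end{corollary}

\begin{remark}
{\bf (a)} Let $\nu=1$. Suppose that the hypotheses of \cite{WY14} hold on arbitrarily large regions with the same $C_P$ and $D_P$, either for every $Q\in\QQ$ or, if $\mathcal G=\{I\}$, for one $Q\in\QQ$. The signals in Theorem \ref{thm:main}(b) satisfy both mismatch conditions of \cite{WY14}. Therefore
\[
\frac{C_P}{C_P+D_P}\le L_*\le L(b).
\]
If $\theta_*>0$, then the second inequality is strict for every $b$, because $L(b)$ is nonincreasing. In that case no choice of Lyapunov function and no refinement of $D_P$ can make \eqref{eq:WY} exact.

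\noindent{\bf (b)} The estimate \eqref{eq:main} also applies to quantizers with finitely many levels. By induction on $k$, it suffices that \eqref{eq:sector} hold for $\|x\|\le e^{Cb}(\|x(0)\|+\Delta)$.

\noindent{\bf (c)} Unlike those in \cite{WY14}, our constants $b_0$, $C$, and $c$ are not explicit. For one particular quantizer with unbounded error, such as a logarithmic one, only the stability half of the theorem is asserted.
\end{remark}

\section{Extension to an Average Dwell-Time Condition}
In \cite{WY14} a dwell-time condition is derived by bounding the mismatch time, and this step loses information. Our argument can be applied directly to the number of switches. Let $\nu<\infty$. A signal has \emph{average dwell time} $\tau_a$ with \emph{chatter bound} $N_0$ if it has at most $N_0+(t-t_0)/\tau_a$ switches in each interval $(t_0,t]$; see \cite{HM}.

Extend a letter $a=(\omega,G)$ to $(a,q)$, where $q$ is the mode at the next sampling time. Let $\widehat m(a,q)\in[0,1]$ be the number of switches in $(0,1]$ divided by $\nu+1$. With the standard basis $(e_p)$ of $\R^{\mathcal P}$, we use the lift of \cite{Kozyakin},
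\[
\widehat M_{(a,q)}=(e_qe_{\omega(0)}^\top)\otimes M_a .
\]
Define $\widehat L_*$ and $\widehat\theta_*$ from $(\widehat M,\widehat m)$ as in Section 3.

\begin{theorem}\label{thm:adt}
Let $\nu<\infty$, let Assumption \ref{ass:inv} hold, and let $(\widehat M,\widehat m)$ satisfy Assumption \ref{ass:nondeg}. Fix $\theta\ne\widehat\theta_*$, and for large $N_0$ define $\tau_a$ by
\[
\frac1{\tau_a}=(\nu+1)\widehat L_*+\frac{(\nu+1)^2\,\theta}{N_0}.
\]
If $\theta<\widehat\theta_*$, then \eqref{eq:main} holds with $N_0$ in place of $b$, for all $Q\in\QQ$ and all signals with parameters $(\tau_a,N_0)$. If $\theta>\widehat\theta_*$, then some periodic signal with these parameters gives a divergent trajectory for some $Q\in\QQ$, and for every $Q\in\QQ$ if $\mathcal G=\{I\}$.
\end{theorem}
\begin{proof}
Sections \ref{sec:crit}--\ref{sec:growth} use invertibility only to bound $\rho_i$ below. To verify this bound for the lift, fix $G\in\mathcal G$, and let $\widehat M_p$ belong to the letter that stays in mode $p$. These letters have $\widehat m=0$. The sum $\sum_p\widehat M_p$ is invertible, and $\widehat M_p\widehat M_q=0$ for $p\ne q$. Hence in every diagonal block some $\widehat M_p$ is not nilpotent, which gives the bound.

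Put $b=N_0/(\nu+1)$ and $L=\widehat L_*+\theta/b$. A signal with parameters $(\tau_a,N_0)$ generates $(b,L)$-admissible words, and for these words $\|\widehat M_w\|=\|M_w\|$. Thus \eqref{eq:full} and \eqref{eq:main} follow as before if $\theta<\widehat\theta_*$.

If $\theta>\widehat\theta_*$, take $w$ from Proposition \ref{prop:unstable}. Since $\widehat M_w$ is not nilpotent, consecutive letters of $ww$ agree on the mode at their common sampling time. So $w$ defines a periodic signal, and $\sr(M_w)=\sr(\widehat M_w)>1$. The powers of $w$ are $(b-2,L)$-admissible, so this signal has parameters $(\tau_a,N_0)$. Now apply Lemma \ref{lem:real}(a) with $N=0$.
\end{proof}

No common Lyapunov function is needed here. If the matrices of each single mode are uniform contractions in a norm of their own, then each switch costs a bounded factor, and so $\widehat L_*>0$.

\section{Numerical Example}
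Let $\nn=2$ and $\mathcal G=\{I\}$. Take unit vectors $r_1,r_2$ with $r_1^\top r_2=\gamma\in(0,1)$, and put $\Pi_p=r_pr_p^\top$. Consider the two modes
\[
A_1=A_2=0,\quad B_1=I,\quad B_2=-I,\quad K_1=-F_1,\quad K_2=F_2,
\]
where $F_1=0.2I-0.1\Pi_1$ and $F_2=0.4I+0.1\Pi_2$. A letter with sampled mode $p$ and mismatch time $m$ has the matrix
\[
M_{p,m}=I+(2m-1)F_p .
\]
These matrices are invertible, and the family is irreducible.

We first compute $L_*$. In any operator norm with $\|\Pi_1\|,\|\Pi_2\|\le1$, the triangle inequality gives
\begin{equation}\label{eq:ex}
\|M_{p,m}\|\le\max\{0.9+0.2m,\ 0.5+m\}\le0.9\,(5/3)^m\qquad(0\le m\le1).
\end{equation}
The second inequality follows by comparing the two lines with the tangents of the exponential at $m=0$ and $m=1$. In the Euclidean norm, the two ends of \eqref{eq:ex} are equal exactly for $(p,m)=(1,0)$ and for the limiting value $(p,m)=(2,1)$, where $0.9$ and $1.5$ are eigenvalues. Hence $\rho(\lambda)=\max\{\log0.9,\ \log1.5-\lambda\}$, and
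\[
\lambda_-=\lambda_+=\log\frac53,\qquad L_*=\frac{\log(10/9)}{\log(5/3)}\approx0.206 .
\]
The normalized matrices are $X_{p,m}=M_{p,m}/(0.9\,(5/3)^m)$.

Next we find the phases. Put $Y_1=X_{1,0}$ and $Y_2=X_{2,1}$. Then $Y_p^k\to\Pi_p$ and $\|Y_1Y_2\|=\|Y_2Y_1\|<1$. Fix small neighborhoods of $(1,0)$ and $(2,1)$. A word with bounded $\delta$ has boundedly many letters outside them and passes boundedly often from one to the other. A fixed fraction of the word is therefore a single run in one neighborhood. Shrinking the neighborhoods, we see that every nonzero phase has the form
\[
(Z\Pi_1Z',\,-L_*)\quad\text{or}\quad(Z\Pi_2Z',\,1-L_*)\qquad(Z,Z'\in\mathcal S).
\]
Conversely, $(\Pi_1,-L_*)$ and $(\Pi_2,1-L_*)$ are phases.

Both projections map the polygon $\operatorname{conv}\{\pm r_1,\pm\gamma r_2\}$ into itself. By \eqref{eq:ex}, so does every $Z\in\mathcal S$, and hence $|r_2^\top Zr_1|\le\gamma$. Since $\mathcal S$ is closed under transposition, $|r_1^\top Zr_2|\le\gamma$ as well. The largest norm of a product of $k$ alternating phases is thus $\gamma^{k-1}$, attained by the projections. The duration of such a sequence is $k/(2L_*(1-L_*))+O(1)$. Definition \ref{def:theta} gives
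\[
\theta_*=\frac{2L_*(1-L_*)}{\log(5/3)}\,\log\frac1\gamma\approx0.641\log\frac1\gamma .
\]

For $\gamma=1/2$ and any quantizer with bounded error, Corollary \ref{cor} holds with $L_*\approx0.206$ and $\theta_*\approx0.444$. The Euclidean norm already certifies the best burst-independent ratio in this example, and yet $L(b)>L_*$ for every $b$. As $\gamma$ varies, $L_*$ stays fixed while $\theta_*$ takes every positive value.

\section{Concluding Remarks}
For sector classes of memoryless quantizers, under Assumptions \ref{ass:inv} and \ref{ass:nondeg}, we have determined the tolerable mismatch ratio up to an error $o(1/b)$, together with the smallest attracting set of the sampled states. The gain over the critical ratio comes from the contraction that occurs whenever a finite burst forces a change of phase. Three problems remain open: an explicit bound on the remainder, an algorithm for $\theta_*$, and the exact threshold for a single logarithmic quantizer.

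\appendix
\section{Construction of Quantizers}
For a solution of \eqref{eq:disc}, call the time $k$ \emph{active} if $H_{a_k}\ne0$. At other times the value of the quantizer does not affect $x_{k+1}$. Suppose that
\begin{itemize}
\item[(i)] $\|d_k\|<\Delta$ for all $k$;
\item[(ii)] the states at active times are nonzero, and every bounded set contains finitely many of these points;
\item[(iii)] active times with the same state have the same pair $(G_k,d_k)$.
\end{itemize}
Then the solution is a sampled trajectory for some $Q\in\QQ$. To see this, fix $G\in\mathcal G$ and a cubic grid with one cell centered at the origin. Map each cell to $G$ times its center. If the grid is fine, this quantizer belongs to $\QQ$. Around the active states cut out disjoint closed balls, of radius at most one, that miss the origin. On the ball around $x_k$ assign the value $G_kx_k+d_k$. By (i), \eqref{eq:sector} still holds if the balls are small enough. By (ii) and (iii), the result is a quantizer.

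\subsection{Proof of Lemma \ref{lem:real}(a)}
Take a nonzero complex row vector $\xi$ with $\xi M_w=\zeta\xi$ and $|\zeta|>1$. At the starting times $k$ of the copies of $w$, every solution of \eqref{eq:disc} satisfies
\[
|\xi x_{k+|w|}|\ge|\zeta|\,|\xi x_k|-C_w\Delta,
\]
where $C_w$ depends only on $w$ and $\xi$. Since $M_{a^\circ}$ is invertible, we can choose $x_0\ne0$ such that $|\xi x_N|>C_w\Delta/(|\zeta|-1)$ for all errors. Then the states at these starting times diverge. Every $x_k$ is followed by a starting time within a bounded number of steps, and the matrices are bounded. Hence $\|x_k\|\to\infty$ for all errors. This settles the case $\mathcal G=\{I\}$.

In general, we select the errors one at a time. The state at the first active time, if there is one, is nonzero by Assumption \ref{ass:inv}. If $k<k'$ are consecutive active times, then $x_{k'}$ is a nonconstant affine function of $d_k$, again by Assumption \ref{ass:inv}. So some $d_k$ with $\|d_k\|<\Delta$ makes $x_{k'}$ different from zero and from all earlier active states. Put $d_k=0$ at the other times. Then (i)--(iii) hold. \hfill$\blacksquare$

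\subsection{Proof of Lemma \ref{lem:real}(b)}
Let $z$ be reached from $0$ along a word $w$ generated by a signal in $\Sigma(b,L)$. After scaling $z$ by a factor close to one, we may assume that all errors have norm less than $\Delta$.

Consider the periodic repetition of $(a^\circ)^Nw$ with $N\ge b/L$. An interval that meets $j$ copies of $w$ contains at least $j-1$ full copies of $(a^\circ)^N$, and at least $j$ if it starts at $0$. To $\mu(t,t_0)-L(t-t_0)$, each copy of $w$ contributes at most $b$, and each full copy of $(a^\circ)^N$ contributes $-LN\le-b$. The signal therefore lies in $\Sigma(b,L)$ and satisfies $\mu(t,0)\le Lt$.

For large $N$, the product over every factor of length at least $N/2$ has norm less than one. Periodic errors then determine a unique periodic solution, which depends linearly on them. With the given errors on $w$ and zero errors elsewhere, the state at the start of $w$ is
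\[
(I-M_{a^\circ}^NM_w)^{-1}M_{a^\circ}^Nz .
\]
It tends to $0$ as $N\to\infty$, so the state at the end of $w$ tends to $z$. Fix a large $N$.

It remains to achieve (ii) and (iii) by a small change of the periodic errors. Let $j$ be active, and change $d_j$ by a vector outside the kernel of $H_{a_j}$. This changes $x_{j+1}$ and hence, by Assumption \ref{ass:inv}, every state of the periodic solution. In particular $x_j$ is not identically zero as a function of the errors.

Now let $j$ and $k$ be distinct active times modulo the period. Label them so that the arc from $k$ forward to $j$ has length at least $N/2$. Under the same change of $d_j$, the change in $x_j$ is the image of the nonzero change in $x_k$ under a strict contraction. So $x_j-x_k$ is not identically zero either. The errors for which an active state vanishes, or two active states in a period coincide, thus lie in finitely many proper subspaces. An arbitrarily small perturbation avoids them and preserves (i). \hfill$\blacksquare$

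\begin{thebibliography}{99}
\bibitem{ASJ} N.~Athanasopoulos, K.~Smpoukis, and R.~M.~Jungers. Invariance in constrained switching. arXiv:1702.00598, 2017.
\bibitem{Barabanov} N.~E.~Barabanov. Lyapunov indicator of discrete inclusions, I--III. \emph{Autom. Remote Control}, 49, 1988.
\bibitem{BJ} G.~O.~Berger and R.~M.~Jungers. Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal. arXiv:2009.04715, 2020.
\bibitem{Cruz} R.~L.~Cruz. A calculus for network delay, Part I: Network elements in isolation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem{DRT} M.~Della Rossa and A.~Tanwani. Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560, 2024.
\bibitem{Feng} D.-J.~Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. \emph{Israel J. Math.}, 170, 2009.
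\bibitem{FuXie} M.~Fu and L.~Xie. The sector bound approach to quantized feedback control. \emph{IEEE Trans. Automat. Control}, 50, 2005.
\bibitem{HM} J.~P.~Hespanha and A.~S.~Morse. Stability of switched systems with average dwell-time. In \emph{Proc. 38th IEEE CDC}, 1999.
\bibitem{Jungers} R.~M.~Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.
\bibitem{Kozyakin} V.~Kozyakin. The Berger--Wang formula for the Markovian joint spectral radius. \emph{Linear Algebra Appl.}, 448, 2014.
\bibitem{Liberzon} D.~Liberzon. Finite data-rate feedback stabilization of switched and hybrid linear systems. \emph{Automatica}, 50, 2014.
\bibitem{Morris} I.~D.~Morris. Mather sets for sequences of matrices and applications to the study of joint spectral radii. \emph{Proc. London Math. Soc.}, 107, 2013.
\bibitem{WY14} M.~Wakaiki and Y.~Yamamoto. Quantized feedback stabilization of sampled-data switched linear systems. arXiv:1403.4691, 2014.
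\bibitem{WY16} M.~Wakaiki and Y.~Yamamoto. Stability analysis of sampled-data switched systems with quantization. \emph{Automatica}, 69, 2016. arXiv:1509.00540.
\bibitem{Wirth} F.~Wirth. The generalized spectral radius and extremal norms. \emph{Linear Algebra Appl.}, 342, 2002.
\bibitem{Yan} J.~Yan, X.~Wang, Y.~Xia, and H.~Yang. Practical stability analysis of sampled-data switched systems with quantization and delay. \emph{Int. J. Robust Nonlinear Control}, 30:5267--5289, 2020.
\bibitem{Zhai} G.~Zhai, B.~Hu, K.~Yasuda, and A.~N.~Michel. Stability analysis of switched systems with stable and unstable subsystems: An average dwell time approach. \emph{Int. J. Systems Sci.}, 32, 2001.
\end{thebibliography}

\end{document}
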